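\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\bmin{\beta_{\mathrm{min}}}
\def\Lco{\Lambda_{\mathrm{co}}}
\def\EE{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title{When to take turns in weakly coupled low-prevalence SEIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linearized SEIR for finitely many subpopulations that schedule their activity separately. They infect one another at a small rate $\alpha$ along a connected reciprocal network, and those active at the same time also crowd one another, with strength $a_2$. Cross-infection favors opening and closing together, while crowding favors taking turns. We settle this competition, over all measurable policies, as $\alpha\to0$ with the network and the remaining parameters fixed. We assume that crowding is not so strong that a single population would prefer constant activity.

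There is a sharp threshold. Coordinated oscillation is \emph{exactly optimal} if $a_2\log(1/\alpha)$ stays below a constant $\sigma/\theta$ by a fixed margin. If it stays above by a fixed margin, coordination is beaten at every intermediate level of activity. Here $\sigma$ is explicit, and $\theta$ is a network invariant comparable to the largest mean spread of a Lipschitz function.

When $a_2\log(1/\alpha)$ has a positive finite limit, we find the best growth rate at every activity level up to $o(1/\log(1/\alpha))$, together with policies that achieve it. These policies are encoded by cycles of integer height functions on the network. On a large complete network of equal subpopulations, coordination is first beaten by a policy with two cohorts of about 29 percent each and many small ones.
\end{abstract}

\section{Introduction}

A society that wants to hold an epidemic at low prevalence must ration the activities that spread it. If it consists of several groups (towns, schools, teams of workers), it must also decide how their schedules fit together.

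Should the groups open and close at the same time, or should they take turns? Each choice has a cost. Groups that are out of phase have very different prevalence, and the most infected one reseeds the others. Groups that are in phase fill the same corridors and trains at once.

Sheffield \cite{She} showed that a single linearized SEIR population gets the most activity by alternating between extremes. For several subpopulations he wrote total activity as a reward for oscillation minus a penalty for differences in prevalence, and concluded that good policies oscillate in unison. He treated crowding separately, and only for one population. Other authors recommend taking turns. Meidan et al.\ \cite{Mei} found in simulations that two alternating cohorts outperform population-wide cycles of the kind studied in \cite{Kar,HBS}. Cornes, Frank and Dorso \cite{CFD} simulated three cohorts with leakage between them. Ely, Galeotti and Steiner \cite{EGS} analyzed the frequency of rotation and the harm done by mixing. These studies of rotation compare schedules within prescribed families.

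Here we put cross-infection and crowding into one model and optimize over \emph{all} schedules, on any fixed connected reciprocal network, in the limit of weak cross-infection. Theorem~\ref{thm:threshold} finds the amount of crowding at which coordination stops being optimal. Theorem~\ref{thm:frontier} solves the control problem to first order when crowding is on the scale of this threshold, by reducing it to a finite combinatorial problem. We then solve that problem for complete networks, and find the order of magnitude of the threshold for every network.

The results are asymptotic statements about an idealized model. They identify the quantity that decides between the two recommendations, but they do not say how weak the cross-infection must be for the answer to be accurate.

\section{Methods}

\subsection{Setup and motivation: subpopulations that share the air}

There are $n\ge2$ subpopulations, with population shares $\pi_j>0$ summing to one. Write $\av z=\sum_j\pi_jz_j$ and $\pi(K)=\sum_{j\in K}\pi_j$. A \emph{policy} is a measurable function $\mu:[0,\infty)\to[0,1]^n$. The number $\mu_j(t)$ is the flexible activity of subpopulation $j$, and $p(t)=\av{\mu(t)}$ is that of the whole society. With time measured in mean incubation periods, the exposed and infectious fractions obey
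\begin{equation}\label{eq:model}
\begin{aligned}
\dot E_j&=-E_j+(\bmin+a_1\mu_j)I_j+a_2\mu_j\av{\mu I}+\alpha\sum_k\pi_kw_{jk}(I_k-I_j),\\
\dot I_j&=E_j-\gamma I_j .
\end{aligned}
\end{equation}
The $a_1$ term represents deliberate contact within a subpopulation. The $a_2$ term represents air shared by everyone who is active. The last term redirects a small part of the inflexible transmission $\bmin$ to other subpopulations. We assume that $w_{jk}=w_{kj}\ge0$, and that the graph whose edges are the pairs with $w_{jk}>0$ is connected.

When $a_2=0$ this is a system of the form in \cite[Section 3.2]{She}. When all subpopulations behave alike, the transmission rate is $\bmin+a_1\mu+a_2\mu^2$. This is the crowding law of \cite[Appendix B]{She} with a baseline added.

Throughout, $n,\pi,w$ and the positive numbers $\gamma,\bmin,a_1$ are fixed, and $\alpha>0$ is small. Set
\[
\kappa=\frac{1+\gamma}2,\qquad
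\rho_0=\sqrt{\bmin+\tfrac14(1-\gamma)^2},\qquad
\rho_1=\sqrt{\rho_0^2+a_1},\qquad W=\log\frac1\alpha,
\]
\[
v(p)=\sqrt{\rho_1^2+a_2p}-\rho_0,\qquad v_0=v(0)=\rho_1-\rho_0 .
\]
We also assume
\begin{equation}\label{eq:standing}
0\le a_2\le a_1^2/(4\rho_0^2),
\end{equation}
for a reason given below. The system is linear and order preserving, so changing the positive initial data changes $\log I_j$ by a bounded amount. We normalize $I_j(0)=1$ and $E_j(0)=\kappa$.

\subsection{Problem statements}

The \emph{mean activity} of a policy is $\lim T^{-1}\int_0^Tp(t)\,dt$, when this limit exists. Its \emph{growth rate} is $\liminf T^{-1}\log\av{I(T)}$.

\begin{prob}\label{prob:frontier}
For $p\in[0,1]$, find the infimum $\Lambda(p)$ of the growth rate over policies with mean activity $p$.
\end{prob}

The growth rate of a periodic policy is determined by the spectral radius of its one-period solution matrix. Suppose we alternate between two periodic policies, in stretches whose lengths tend slowly to infinity. This shows that $\Lambda$ lies on or below the segment joining their (activity, growth) pairs. We call this \emph{time-sharing}.

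It is convenient to use $J_j=e^{\kappa t}I_j$. Then $J_j(0)=\dot J_j(0)=1$ and
\begin{equation}\label{eq:J}
\ddot J_j=B_jJ_j+\sum_k\pi_km_{jk}(J_k-J_j),
\end{equation}
where
\[
B_j=\rho_0^2+\mu_j(a_1+a_2p),\qquad m_{jk}=\alpha w_{jk}+a_2\mu_j\mu_k .
\]
The right side of \eqref{eq:J} is a matrix with nonnegative entries applied to $J$, so $J$ and $\dot J$ stay positive. Define
\[
V_j=\dot J_j/J_j,\qquad \beta_j=\ddot J_j/J_j,\qquad X_j=\tfrac12\log(J_j\dot J_j)-\rho_0t .
\]
Up to an additive constant, $V_j$ is the velocity used in \cite{She}. We have $X_j(0)=0$ and
\begin{equation}\label{eq:X}
\dot V_j=\beta_j-V_j^2,\qquad
\dot X_j=\tfrac12\bigl(V_j+\beta_j/V_j\bigr)-\rho_0\ \ge\ \sqrt{\beta_j}-\rho_0 .
\end{equation}
(This way of bounding a Riccati equation is classical; compare \cite{Man}.) Since $\av{\ddot J}=\av{BJ}$ is at most a constant times $\av J$, the ratio $\av{\dot J}/\av J$ stays bounded. Jensen's inequality then gives
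\begin{equation}\label{eq:IX}
\log\av{I(T)}\ \ge\ (\rho_0-\kappa)T+\av{X(T)}-C .
\end{equation}

Call a policy \emph{coordinated} if all the $\mu_j$ equal one function $\mu$. In that case $\sqrt{\beta_j}=(\rho_0^2+a_1\mu+a_2\mu^2)^{1/2}$, and \eqref{eq:standing} says exactly that this is concave in $\mu$. By \eqref{eq:X} and \eqref{eq:IX}, a coordinated policy with mean activity $p$ has growth rate at least
\[
\Lco(p):=\rho_0-\kappa+p\,v(1).
\]
Time-sharing between $\mu\equiv0$ and $\mu\equiv1$ attains this value. (If \eqref{eq:standing} fails, the square root is strictly convex and the best coordinated policy is constant.) So the question in the introduction becomes the following.

\begin{prob}\label{prob:threshold}
For which $\alpha$ and $a_2$ is $\Lambda=\Lco$?
\end{prob}

\subsection{Physics analogy}\label{sec:cars}

Following \cite{She}, think of subpopulation $j$ as a car, here at position $X_j$, and think of activity as fuel. The society wants to burn much fuel while covering little ground. In our frame of reference a closed subpopulation stands still. An open group of share $q$, driving abreast, has speed $v(q)$. Smaller groups therefore cover slightly less ground per unit of fuel, and this is the reason to take turns.

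Three effects work against taking turns. We describe them informally here and justify them in Appendix~\ref{app:proofs}. First, each start and stop carries a car an extra distance
\[
\chi=\log\frac{(\rho_0+\rho_1)^2}{4\rho_0\rho_1}.
\]
(For instantaneous switches this constant appears in \cite[Section 4.1]{MSS}. We will need to know that no other way of switching is cheaper.) Second, neighbors in the network are joined by a tow rope of length about $W$. A car that falls further behind is dragged forward without burning any fuel, as in dispersal-induced growth \cite{Kat}. Third, cars that move at the same time are joined by a rope of length about $\log(1/a_2)$. When $a_2$ is of order $1/W$ this rope is much shorter, so moving cars must be nearly abreast.

Measuring distance in units of $W$ suggests a discrete model. A \emph{formation} is a vector $x\in\mathbb Z^n$ with $|x_j-x_k|\le1$ on every edge. A \emph{step} is a pair $(x,K)$, with $K\subseteq\{1,\dots,n\}$ possibly empty, such that $x$ is constant on $K$ and both $x$ and $x+1_K$ are formations. A \emph{walk} is a sequence of steps $(x^i,K_i)$, $1\le i\le N$, with $x^{i+1}=x^i+1_{K_i}$. It is a \emph{relay} if $x^N+1_{K_N}$ differs from $x^1$ by a constant, so that it can be repeated. With $q_i=\pi(K_i)$, put
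\[
M=\sum_iq_i,\qquad R=\sum_iq_i(1-q_i),\qquad S=\sum_i\pi(K_{i+1}\setminus K_i).
\]
The last sum runs over consecutive steps, and is taken cyclically for a relay. Thus $M$ measures activity, $R$ measures relief from crowding, and $S$ counts starts. For example, two equal subpopulations can leapfrog:
\[
(0,1)\to(1,1)\to(2,1)\to(2,2)\to(2,3),\qquad N=4,\quad M=2,\quad R=S=1 .
\]

Modulo constants there are finitely many steps, and relays are the closed walks in a finite directed graph. Every relay splits into simple cycles, and $N,M,R,S$ add under this splitting. If $S=0$ then $K_i$ is always empty or always everything, so $R=0$. Hence
\[
\theta:=\max\{R/S:\ \text{relays with }S>0\}
\]
is finite and attained. It depends only on the graph and on $\pi$. Finally, set
\[
\sigma=2\rho_1v_0\chi=2\rho_1(\rho_1-\rho_0)\log\frac{(\rho_0+\rho_1)^2}{4\rho_0\rho_1}.
\]

\section{Results}

\subsection{The threshold and the best policies}

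Our first result answers Problem~\ref{prob:threshold} for weak cross-infection.

\begin{thm}\label{thm:threshold}
Fix $n,\pi,w,\gamma,\bmin,a_1$ as above, and fix $\epsilon\in(0,1)$. There are $\alpha_0>0$ and $C$ such that the following hold whenever $0<\alpha<\alpha_0$ and $a_2$ satisfies \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] If $a_2\log(1/\alpha)\le(1-\epsilon)\sigma/\theta$, then $\Lambda=\Lco$. Indeed, for every policy and every $T$,
\[
\log\av{I(T)}\ \ge\ \int_0^T\Lco\bigl(p(t)\bigr)\,dt-C .
\]
\item[(b)] If $a_2\log(1/\alpha)\ge(1+\epsilon)\sigma/\theta$, then $\Lambda(p)<\Lco(p)$ for every $p\in(0,1)$.
\end{enumerate}
\end{thm}

A coordinated policy that is first closed and then open meets the bound in (a) up to a constant. So below the threshold, however long the horizon, no policy with the same final prevalence allows more than a bounded amount of extra activity.

To describe what replaces coordination, let $F_s:[0,1]\to\mathbb R$ be the lower convex hull of the points
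\begin{equation}\label{eq:points}
\Bigl(\frac MN,\ \frac{\sigma S-sR}N\Bigr),
\end{equation}
taken over all relays. Only simple cycles matter, so the graph of $F_s$ has finitely many sides. Also $F_s\le0$ and $F_s(0)=F_s(1)=0$.

\begin{thm}\label{thm:frontier}
With the same data fixed, let $\alpha\to0$ and $a_2\log(1/\alpha)\to s\in(0,\infty)$. Then, uniformly in $p\in[0,1]$,
\[
\Lambda(p)=\Lco(p)+\frac{F_s(p)+o(1)}{2\rho_1\log(1/\alpha)} .
\]
This value is achieved, to the stated accuracy, by time-sharing between at most two periodic policies. Each of them follows a relay, opening the sets $K_i$ in turn for a time $(1+o(1))W/v_0$ each.
\end{thm}

The main work lies in the lower bounds. An arbitrary policy may use partial opening or rapid switching, or may let one subpopulation infect another on purpose. We show that a single nonnegative quantity pays for all such behavior. We then round the trajectory to a family of walks, with errors that are small relative to that quantity. Because the errors are relative, Theorem~\ref{thm:threshold}(a) has no error term that grows with $T$.

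\subsection{The role of the network}

Define
\[
\Delta=\max_{x}\sum_{j,k}\pi_j\pi_k|x_j-x_k|,
\]
where the maximum is over formations. This is an $L^1$ relative of the spread constant of Alon, Boppana and Spencer \cite{ABS}. It is small when the network has strong concentration of measure.

\begin{prop}\label{prop:spread}
For every connected graph and every $\pi$, we have $\Delta\le\theta\le16\Delta$.
\end{prop}

The lower bound comes from a wave of opening that rolls across the network, followed by a wave of closing. With equal shares, a line of $n$ subpopulations has $\Delta=(n^2-1)/(3n)$, and a square grid has $\Delta$ of order $\sqrt n$. A regular graph whose random walk has spectral gap $\lambda$ has $\Delta\le\lambda^{-1/2}$, by the Poincar\'e inequality. So the threshold $\sigma/\theta$ is of order $1/n$ on a line, $1/\sqrt n$ on a grid, and $1$ on an expander.

For complete graphs the best relays can be listed. Divide the subpopulations into nonempty cohorts $P_1,\dots,P_m$, with $m\ge2$ and shares $q_1,\dots,q_m$. The corresponding \emph{shuttle} is the relay that opens
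\[
P_1,P_2,\dots,P_m,P_m,\dots,P_2,P_1 .
\]
When it is repeated, the two end cohorts take turns twice as long as the others, and half as often.

\begin{prop}\label{prop:complete}
On a complete graph, $F_s$ is the lower convex hull of $(0,0)$, $(1,0)$ and the shuttle points
\[
\frac1m\Bigl(1,\ \ \sigma\Bigl(1-\frac{q_1+q_m}2\Bigr)-s\Bigl(1-\sum_iq_i^2\Bigr)\Bigr).
\]
If in addition all $\pi_j=1/n$, then
\[
\theta=1+\max_{q\in\{1/n,2/n,\dots\},\ q\le1/2}\frac{(1-2q)(q-1/n)}{1-q}.
\]
It is attained by a shuttle whose end cohorts have the maximizing share $q$ and whose other cohorts are single subpopulations. As $n\to\infty$, we have $\theta\to4-2\sqrt2$ and $q\to1-1/\sqrt2$.
\end{prop}

Thus it can be best to split identical subpopulations into unequal cohorts. The end cohorts start less often, so it pays to put more people in them.

\section{Discussion}

The threshold depends on cross-infection only through its logarithm. To halve the amount of crowding at which taking turns becomes worthwhile, one has to square $\alpha$. The shape of the network can matter much more, since prevalence ratios multiply along a chain of neighbors.

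For a sense of scale, take the example of \cite{She}, in which $\gamma=1$ and transmission ranges from $1/4$ to $9/4$. Then $\sigma=3\log(4/3)\approx0.86$. For two equal groups and $\alpha=10^{-3}$, the formula puts the threshold near $a_2=0.12$, about five percent of transmission at full opening. This is only an illustration, since we have not estimated $\alpha_0$. For the same reason, statements about large $n$ refer to a limit taken after $\alpha\to0$.

The model has one shared airspace and exponentially distributed disease stages. It places no cap on prevalence and ignores chance extinction. Both omissions matter for relays, which let prevalence in neighboring groups differ by a factor $\alpha^{-1+o(1)}$. Within the model, the choice between moving together and taking turns is made by comparing $a_2\log(1/\alpha)$ with $\sigma/\theta$.

\appendix
\section{Proofs}\label{app:proofs}

Unless stated otherwise, $a_2W$ is bounded by a fixed number and $\alpha$ is sufficiently small. The constants $C,c>0$, and those implicit in $O(\cdot)$, may depend on this bound, on the fixed data, and on the parameter $\eta$ below. They do not depend on $\alpha$, $a_2$, $T$ or the policy. The symbol $o(1)$ refers to $\alpha\to0$ and is uniform in $T$ and the policy. We ignore the null set of times at which the differential equations fail.

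\subsection{Waste}

\begin{lem}\label{lem:waste}
There is a constant $C_0$ such that the \emph{waste}
\[
d(t):=\av{\dot X}-p\,v(p)+C_0\alpha\,p(1-p)
\]
satisfies $d\ge c\av{\mu(1-\mu)}$.
\end{lem}

\begin{proof}
Let $r_{jk}=(J_k-J_j)/(J_k+J_j)\in(-1,1)$ and $z_j=\sum_k\pi_km_{jk}r_{jk}$. Then
\[
J_k/J_j-1=\frac{2r_{jk}}{1-r_{jk}}\ge2r_{jk}+r_{jk}^2 .
\]
Since $\sum_k\pi_km_{jk}\le B_j$, equation \eqref{eq:J} and Cauchy--Schwarz give $\beta_j\ge B_j+2z_j+z_j^2/B_j$. Hence $\sqrt{\beta_j}\ge\sqrt{B_j}+z_j/\sqrt{B_j}$. As $m$ is symmetric and $r$ is antisymmetric,
\[
\av{z/\sqrt B}=\tfrac12\sum_{j,k}\pi_j\pi_km_{jk}r_{jk}\bigl(B_j^{-1/2}-B_k^{-1/2}\bigr)
\ge-C\sum_{j,k}\pi_j\pi_km_{jk}|\mu_j-\mu_k| .
\]
Using $|\mu_j-\mu_k|\le\mu_j(1-\mu_k)+\mu_k(1-\mu_j)$, we see that this is at least
\[
-C_0\alpha\,p(1-p)-Ca_2\av{\mu(1-\mu)} .
\]
Strong concavity of the square root gives $\sqrt{B_j}\ge\rho_0+\mu_jv(p)+c\mu_j(1-\mu_j)$. Now apply \eqref{eq:X} and note that $a_2=o(1)$.
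\end{proof}

Write $D=\int_0^Td\,dt$. Since $v(1)-v(p)\le a_2(1-p)/(2\rho_1)$, inequality \eqref{eq:IX} becomes
\begin{equation}\label{eq:main}
\log\av{I(T)}-\int_0^T\Lco(p)\,dt\ \ge\ D-\Bigl(\frac{a_2}{2\rho_1}+C_0\alpha\Bigr)\int_0^Tp(1-p)\,dt-C .
\end{equation}
We must therefore compare $\int p(1-p)$ with $D$.

For a single car, put
\begin{equation}\label{eq:e}
e_j:=\dot X_j-v_0\mu_j=\frac{(V_j-\sqrt{\beta_j})^2}{2V_j}+\Bigl(\sqrt{\beta_j}-\rho_0-v_0\mu_j\Bigr).
\end{equation}
The crowding term in \eqref{eq:model} is nonnegative, so
\begin{equation}\label{eq:betalow}
\beta_j\ge\rho_0^2+a_1\mu_j-C\alpha .
\end{equation}
Thus both terms on the right of \eqref{eq:e} are at least $-C\alpha$. Also $\av e=d+O(1/W)$. It follows that each of the two terms is $O(d+1/W)$, and so
\begin{equation}\label{eq:speed}
\dot X_j=v_0\mu_j+O(d+1/W).
\end{equation}

Fix $\eta$ with $0<\eta<\min(\rho_0,v_0)/4$.

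\begin{lem}\label{lem:calm}
There is a constant $\delta>0$ such that, at each time with $d\le\delta$, there is a set $K$ with the following properties.
\begin{enumerate}
\item[(i)] $|\mu_j-1_K(j)|\le Cd$ for all $j$. Moreover $|V_j-\rho_1|<\eta$ for $j\in K$, and $|V_j-\rho_0|<\eta$ for $j\notin K$.
\item[(ii)] $|X_j-X_k|\le W+C$ on every edge, and $|X_j-X_k|\le\log(1/a_2)+C$ for $j,k\in K$.
\end{enumerate}
\end{lem}

We call such times \emph{calm}. The last bound is vacuous if $a_2=0$.

\begin{proof}
Take $K=\{j:\mu_j>1/2\}$. Lemma~\ref{lem:waste} gives the first claim. If $\delta$ and $\alpha$ are small, then both terms in \eqref{eq:e} are small. So $\sqrt{\beta_j}$ is close to $\rho_0+v_01_K(j)$, and $V_j$ is close to $\sqrt{\beta_j}$. This proves (i).

For $j\ne k$ we now have $\pi_km_{jk}J_k/J_j\le\beta_j\le C$, and $X_k-X_j=\log(J_k/J_j)+O(1)$. Since $m_{jk}\ge c\alpha$ on edges and $m_{jk}\ge a_2/4$ within $K$, (ii) follows.
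\end{proof}

Next we bound the cost of switching by an integral over the velocities crossed, in the manner of Modica and Mortola \cite{MM}. On the \emph{band} $[\rho_0+\eta,\rho_1-\eta]$ define the positive functions
\[
\omega_+(V)=\frac1{2V}-\frac1{V+\rho_1},\qquad \omega_-(V)=\frac1{V+\rho_0}-\frac1{2V}.
\]
Let $\chi_\pm$ be their integrals over the band, and let $\chi_\eta=\chi_++\chi_-$. Direct integration shows that $\chi_\eta\uparrow\chi$ as $\eta\downarrow0$.

\begin{lem}\label{lem:cross}
Suppose that, during some time interval, each $V_j$ crosses the band $u_j^+$ times upward and $u_j^-$ times downward. Then
\[
\chi_+\av{u^+}+\chi_-\av{u^-}\le(1+o(1))\int d\,dt,
\]
where the integral is over that interval.
\end{lem}

\begin{proof}
We claim that $e_j\ge\pm\omega_\pm(V_j)\dot V_j-C\alpha$ when $V_j$ is in the band. Consider
\[
\frac V2+\frac\beta{2V}-\rho_0-v_0\mu\mp\omega_\pm(V)(\beta-V^2).
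\]
The coefficient of $\beta$ is $1/(V+\rho_1)$ for the upper sign and $1/(V+\rho_0)$ for the lower. By \eqref{eq:betalow}, it suffices to show that the expression is nonnegative when $\beta=\rho_0^2+a_1\mu$. It is then affine in $\mu$. At $\mu=i\in\{0,1\}$ it equals
\[
\frac{(V-\rho_i)^2}{2V}\mp\omega_\pm(V)(\rho_i^2-V^2).
\]
This vanishes for the upper sign with $i=1$ and for the lower sign with $i=0$. In the other two cases both terms are nonnegative. This proves the claim.

Let $f_j=\max\{\omega_+(V_j)\dot V_j,\,-\omega_-(V_j)\dot V_j\}$ when $V_j$ is in the band, and $f_j=0$ otherwise. Then $\av f\le\av e+C\alpha\le d+C/W$. At calm times $f=0$, and at other times $d>\delta$. So $\av f\le(1+o(1))d$ at all times. Finally, each upward crossing contributes at least $\chi_+$ to $\int f_j$, and each downward crossing at least $\chi_-$.
\end{proof}

\subsection{From policies to walks}

\begin{lem}\label{lem:round}
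Every policy satisfies $\int_0^Tp(1-p)\,dt\le CW(1+D)$. If $a_2\ge W^{-2}$, there is also a random finite family of walks with the following properties. The expected number of walks is at most $1+C(1+D)(\log W)/W$. With $L=W+\sqrt W$, the totals of $N,M,R,S$ over the family satisfy
\begin{align*}
\chi_\eta S&\le(1+o(1))D+C, & L\,\EE R&=v_0\int_0^Tp(1-p)\,dt+O(1+D),\\
L\,\EE N&\le v_0T+O(1+D+T/W), & L\,\EE M&=v_0\int_0^Tp\,dt+O(1+D+T/W).
\end{align*}
\end{lem}

\begin{proof}
\emph{Step 1: spells.} By Lemma~\ref{lem:cross}, there is $c_1>0$ such that no $V_j$ crosses the band during an interval with $\int d\le c_1$. Cut $[0,T]$ into at most $1+D/c_1$ such intervals, which we call \emph{spells}. In each spell the times that are not calm have measure at most $c_1/\delta$.

A spell with no calm time has bounded length, and by \eqref{eq:speed} the cars move a bounded distance during it. We discard these spells. In any other spell, the set $K$ is the same at all calm times, and $\int|\mu_j-1_K(j)|\,dt\le C$. Let $\tau$ be the length of the spell and $q=\pi(K)$. Over the spell we have
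\begin{equation}\label{eq:spellp}
\int p\,dt=q\tau+O(1),\qquad\int p(1-p)\,dt=q(1-q)\tau+O(1).
\end{equation}
By \eqref{eq:speed}, for $t<t'$ in the spell,
\begin{equation}\label{eq:spellX}
X_j(t')-X_j(t)=v_01_K(j)(t'-t)+O\bigl(1+(t'-t)/W\bigr).
\end{equation}
Every time in the spell is within bounded distance of a calm time in the spell. So Lemma~\ref{lem:calm}(ii) holds throughout the spell, with a larger $C$.

\emph{Step 2: motion during a spell.} Suppose $0<q<1$. Some edge joins $K$ to its complement, so \eqref{eq:spellX} and Lemma~\ref{lem:calm}(ii) force $\tau\le CW$. The error in \eqref{eq:spellX} is then $O(1)$. Together with \eqref{eq:spellp}, this bound on $\tau$ proves the first assertion of the lemma.

Suppose $q=0$. We claim that each car has bounded net displacement, however long the spell is. Let $Q$ be the matrix in \eqref{eq:J} when $\mu=0$. It has nonnegative entries, and it is entrywise at most the matrix for any other $\mu$. It is self-adjoint and positive definite on $L^2(\pi)$, and it has eigenvalue $\rho_0^2$ on the constants. Since $\dot J\ge0$, it follows that
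\[
J_j(t+u)\ \ge\ \bigl(\cosh u\sqrt Q\bigr)_{jj}\,J_j(t)\ \ge\ \pi_j\cosh(\rho_0u)\,J_j(t).
\]
Apply this between calm times near the two ends of the spell. It shows that each $X_j$ has displacement at least $-C$. The average displacement is at most $\int(pv(p)+d)\,dt\le C$. This proves the claim.

Now assume $a_2\ge W^{-2}$, so that the cars in $K$ stay within $O(\log W)$ of one another. Put $h=0$ if $q=0$, and $h=v_0\tau$ if $0<q<1$. If $q=1$, let $h$ be the positive part of the displacement of car $1$, so that $h=v_0\tau+O(1+\tau/W)$. In all three cases there is a vector $y\in\mathbb R^n$, constant on $K$, such that $X=y+O(\log W)$ at the start of the spell and $X=y+h1_K+O(\log W)$ at its end. The entries of $y$ differ by at most $L$ across each edge. The same holds for $y+h1_K$, and hence for every point of the segment between them.

\emph{Step 3: rounding.} We use the standard device of rounding with a random offset. Let $U$ be uniform on $[0,1]$, the same for all spells, and replace each point $z$ of each segment by $(\lfloor U+z_j/L\rfloor)_j$. This vector is a formation. Along a segment the coordinates in $K$ are equal, so they jump together. The segment therefore yields consecutive steps with set $K$, and their expected number is $h/L$. Summing over spells and using \eqref{eq:spellp} gives the estimates for $N$, $M$ and $R$.

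List all these steps in order. Cut the list wherever the rounded end of one segment differs from the rounded start of the next. The pieces are walks. The gaps between successive segments have total length $O((1+D)\log W)$, and $\lfloor U+a\rfloor\ne\lfloor U+b\rfloor$ has probability at most $|a-b|$. This bounds the expected number of walks.

Whenever $j$ is absent from one step and present in the next, $V_j$ crosses the band upward between calm times of the corresponding spells. Any two upward crossings are separated by a downward one. So Lemma~\ref{lem:cross} gives $\chi_\eta(S-1)\le(1+o(1))D$.
\end{proof}

We will combine this with a simple observation. Removing closed subwalks from a walk leaves a walk of bounded length. Hence \emph{a fixed linear combination of $N,M,R,S$ that is nonnegative on relays is bounded below on walks}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
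Choose $\eta$ so that $(1-\epsilon)\chi<\chi_\eta$. If $a_2<W^{-2}$, the first assertion of Lemma~\ref{lem:round} shows that the right side of \eqref{eq:main} is at least $D-o(1)(1+D)-C$, which is bounded below.

Otherwise, use the fact that each walk has $R\le\theta S+C$. Lemma~\ref{lem:round} gives
\[
v_0\int_0^Tp(1-p)\,dt\le(1+o(1))\frac{\theta W}{\chi_\eta}D+CW .
\]
Since $a_2W\le(1-\epsilon)2\rho_1v_0\chi/\theta$ and $\alpha W=o(1)$, the right side of \eqref{eq:main} is at least
\[
\Bigl(1-(1-\epsilon)\frac\chi{\chi_\eta}-o(1)\Bigr)D-C\ \ge\ -C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:frontier}]
Let $\xi p-\nu$ be one of the finitely many affine pieces of $F_s$. It is nonpositive on $[0,1]$, so $\nu\ge0$. Every walk satisfies
\begin{equation}\label{eq:walk}
\sigma S-sR\ge\xi M-\nu N-C .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
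2\rho_1WD-s\int_0^Tp(1-p)\,dt\ \ge\ \int_0^T(\xi p-\nu)\,dt-\Bigl(s\frac{\chi-\chi_\eta}{\chi_\eta}+o(1)\Bigr)T-CW .
\end{equation}
If $2\rho_1WD\ge sT$, the left side is nonnegative and there is nothing to prove. Otherwise $D=O(T/W)$. Sum \eqref{eq:walk} over the walks of Lemma~\ref{lem:round}, take expectations, and multiply by $L/v_0$. The $S$ term becomes
\[
2\rho_1\chi L\,\EE S\le(1+o(1))\frac{\chi}{\chi_\eta}\,2\rho_1WD+CW,
\]
and all the other errors are $o(1)T+O(W)$. Since $2\rho_1WD<sT$, this gives \eqref{eq:claim}.

Multiply \eqref{eq:main} by $2\rho_1W/T$, insert \eqref{eq:claim}, and let $T\to\infty$. For every $p\in[0,1]$ we obtain
\[
2\rho_1W\bigl(\Lambda(p)-\Lco(p)\bigr)\ge\xi p-\nu-s\frac{\chi-\chi_\eta}{\chi_\eta}-o(1).
\]
Take the maximum over the affine pieces, let $\alpha\to0$, and then let $\eta\to0$.
\end{proof}

\subsection{From relays to policies}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:frontier}]
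Fix a relay and repeat it periodically. Put $\ell=W-\sqrt W$ and allot time $\ell/v(q_i)$ to step $i$. The period is $T_0=(1+o(1))NW/v_0$. Let $y(t)$ move linearly from $\ell x^i$ to $\ell x^{i+1}$ during step $i$. Define
\[
\chi_1=\log\frac{2\rho_1}{\rho_0+\rho_1},\qquad\chi_0=\log\frac{\rho_0+\rho_1}{2\rho_0},\qquad\text{so that }\chi_0-\chi_1=\chi>0 .
\]
Start from the policy that equals $1_{K_i}$ during step $i$. Move each opening earlier by $\chi_1/v_0$, and each closing earlier by $\chi_0/v_0$. Near a boundary between steps the closings then precede the openings, so the open set is always contained in $K_i$ or in $K_{i+1}$. The activity per period is
\[
A=\sum_i\frac{q_i\ell}{v(q_i)}-\frac{\chi S}{v_0}.
\]
Since $v(1)/v(q)=1+a_2(1-q)/(2\rho_1v_0)+O(a_2^2)$, we have
\begin{equation}\label{eq:A}
v(1)A=\ell M-\frac{\sigma S-sR}{2\rho_1v_0}+o(1).
\end{equation}

Place time $0$ at the middle of a step. Let $H_j$ solve the uncoupled equation $\ddot H_j=B_jH_j$, with $\log H_j(0)=y_j(0)$ and with $u_j:=\dot H_j/H_j$ initially equal to $\sqrt{B_j}$. Then $\rho_0\le u_j\le C$. On an interval where $B_j=\rho^2$ is constant, $u_j$ approaches $\rho$ at exponential rate at least $2\rho_0$, and
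\[
\frac d{dt}\log H_j=\rho-\frac d{dt}\log(\rho+u_j).
\]
So, compared with $\int\sqrt{B_j}\,dt$, the function $\log H_j$ loses $\chi_1+o(1)$ after an opening and gains $\chi_0+o(1)$ after a closing. Jumps of size $O(a_2)$ in $B_j$ contribute $o(1)$. The time shifts were chosen to cancel these gains and losses. Therefore $\log H_j-\rho_0t-y_j$ is $O(1)$ on $[0,T_0]$. At times more than $\sqrt W$ from every step boundary it is $o(1)$, and at those times $u_j=\sqrt{B_j}+o(1)$.

Let $g(t)=\max_j\sum_k\pi_km_{jk}(H_k/H_j-1)_+$. The entries of $y$ differ by at most $\ell$ across edges, so the $\alpha$ terms contribute $O(\alpha e^\ell)=O(e^{-\sqrt W})$ to $g$. If $j$ and $k$ are both open, then $H_k/H_j$ is bounded, and it is $1+o(1)$ outside a set of times of measure $O(\sqrt W)$. Since $a_2T_0=O(1)$, we conclude that $\int_0^{T_0}g\,dt=o(1)$.

Because $\dot H_j\ge\rho_0H_j$, the vector $\exp(\rho_0^{-1}\int_0^tg)\,(H,\dot H)$ is a supersolution of the order-preserving first-order system for $(J,\dot J)$. So the one-period matrix of that system maps the positive vector $(H,\dot H)(0)$ to at most $\exp(\rho_0T_0+\ell M+o(1))$ times itself. This bounds its spectral radius. By \eqref{eq:A}, the growth rate $\lambda$ of our policy satisfies
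\[
2\rho_1W\bigl(\lambda-\Lco(A/T_0)\bigr)\le\frac{\sigma S-sR}N+o(1),\qquad\text{and}\qquad\frac A{T_0}\to\frac MN .
\]

Apply this to one relay for each interior vertex of $F_s$, and use $\mu\equiv0$ and $\mu\equiv1$ at the endpoints. Time-sharing between adjacent vertices gives the upper bound, uniformly in $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
It suffices to find one periodic policy whose (activity, growth) pair lies strictly below $\Lco$. Time-sharing with $\mu\equiv0$ or $\mu\equiv1$ then covers every $p\in(0,1)$. By passing to subsequences, we may assume that $\alpha\to0$ and $a_2W\to s\in(\sigma/\theta,\infty]$. If $s$ is finite, apply the preceding construction to a relay with $R=\theta S>0$.

Suppose $s=\infty$. In this paragraph the constants use only the bound \eqref{eq:standing} on $a_2$. Open the subpopulations one at a time, giving time $h/v(\pi_j)$ to the $j$th. The period is $T_0\le Ch$. If $\alpha$ were zero, the equations \eqref{eq:J} would decouple, and each would have at most three constant-coefficient pieces per period. The one-period matrix would then have norm at most $Ce^{\rho_0T_0+h}$. By Duhamel's formula, the $\alpha$ terms change this matrix by at most $C\alpha T_0e^{CT_0}$. This is at most $1$ if $h=cW$ with $c$ small. On the other hand, the activity $A$ per period satisfies
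\[
v(1)A-h=h\sum_j\pi_j\Bigl(\frac{v(1)}{v(\pi_j)}-1\Bigr)\ge ca_2h\to\infty .
\]
So this policy lies strictly below $\Lco$ once $\alpha$ is small.
\end{proof}

\subsection{The finite problem}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
Let $x$ be a formation attaining $\Delta$, with $\min x=0$ and $\max x=b\ge1$. The vectors $\min(\max(x,i),x+b)$, for $0\le i\le2b$, are formations. They form a relay with sets $K_i=\{j:x_j\le i<x_j+b\}$, $0\le i<2b$. Each subpopulation starts once, so $S=1$. Exactly $2|x_j-x_k|$ of the sets contain one of $j,k$ but not the other. Since $2q_i(1-q_i)$ is the probability that $K_i$ separates two independent samples from $\pi$, we get $R=\Delta$. Thus $\theta\ge\Delta$.

For the upper bound, repeat any relay with $S>0$ indefinitely. Cut its steps greedily into maximal consecutive \emph{epochs}, during each of which the subpopulations that change status have total share at most $1/2$. An epoch, together with the transition that ends it, contains changes of total share more than $1/2$. One period contains changes of total share $2S$. So in the long run there are at most $4S$ epochs per period.

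Consider an epoch of $\tau$ steps, and let $z_j\in[0,\tau]$ be the distance moved by $j$. Since $z$ is a difference of two formations,
\[
\sum_{j,k}\pi_j\pi_k|z_j-z_k|\le2\Delta .
\]
Either a share of at least $1/4$ has $z_j=0$, or a share of at least $1/4$ has $z_j=\tau$. In the first case the left side is at least $\frac12\av z=\frac12\sum q_i$. In the second it is at least $\frac12\sum(1-q_i)$. Either way, the epoch contributes at most $4\Delta$ to $\sum q_i(1-q_i)$. Hence $R\le16\Delta S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Deleting the empty steps of a relay does not increase $S$. So the point \eqref{eq:points} of the original relay lies on or above a segment joining $(0,0)$ to the point of the shortened one, and we may assume that no step is empty.

On a complete graph, no one can leave height $h+1$ until everyone has left height $h$. The relay therefore splits cyclically into $M$ rounds. In each round the cohorts of some ordered partition, with shares $q_1,\dots,q_m$, move once each. The round contributes $m$ to $N$, $1$ to $M$, and $1-\sum q_i^2$ to $R$.

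Everyone starts once in each round, except those who are both in its first cohort and in the last cohort of the previous round. Their share is at most the average of the shares of these two cohorts. Summing over rounds gives
\[
S\ge\sum_{\text{rounds}}\Bigl(1-\frac{q_1+q_m}2\Bigr),
\]
where a round with $m=1$ contributes zero. Shuttles give equality. This proves the description of $F_s$, and shows that $\theta$ is the maximum of $(1-\sum q_i^2)/(1-\frac12(q_1+q_m))$ over ordered partitions with $m\ge2$.

Now let all $\pi_j=1/n$. Given $q_1$ and $q_m$, the ratio is largest when the middle cohorts are single subpopulations. It then equals
\[
1+\frac{\psi(q_1)+\psi(q_m)}{(1-q_1)+(1-q_m)},\qquad\text{where }\psi(q)=(1-2q)(q-1/n).
\]
This is at most $1+\max\psi(q)/(1-q)$, the maximum being over $q\in\{1/n,\dots,(n-1)/n\}$. Since $\psi(1/n)=0$ and $\psi\le0$ beyond $1/2$, the maximum is attained at some $q\le1/2$. Taking $q_1=q_m=q$ gives equality. Finally, $q(1-2q)/(1-q)$ has its unique maximum on $[0,1/2]$ at $q=1-1/\sqrt2$, where it equals $3-2\sqrt2$.
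\end{proof}

\end{document}
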